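\documentclass{siamltex1213}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ale}{\alpha_{\rm e}}
\newcommand{\alg}{\alpha_{\rm g}}
\newcommand{\aln}{\alpha_{\rm n}}

\title{Davis--Kahan bounds for monotone Hermitian polynomial and nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An approximate eigenvector of a Hermitian matrix lies within residual/gap of the invariant subspace of an eigenvalue cluster, however the eigenvalues are placed inside the cluster.
We study the same question for Hermitian matrix polynomials and matrix functions whose derivative lies between $mI$ and $MI$, with $m>0$, on an interval centered at the approximate eigenvalue.
For polynomials of degree $d$, we prove a residual/gap bound with the constant $5\sqrt{dM/m}$.
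It involves no linearization, and it does not depend on the size of the problem, on the gaps inside the cluster, or on the conditioning of the eigenvectors.
A power of $d$ is unavoidable whenever $M>m$, and no power below $1/2$ works for all ratios $M/m$.
For general matrix functions, the linear bound is false, even with orthonormal eigenvectors, and we replace it by a H\"older bound.
At the edge of the spectrum, that is, when the function is semidefinite at the approximate eigenvalue, we find the optimal exponents exactly: the H\"older exponent is $1/2+\sqrt{mM}/(m+M)$, and the power of $d$ is $1/2-\sqrt{mM}/(m+M)$.
In the interior of the spectrum, we find them to leading order as $M/m\to1$ and in the limit $M/m\to\infty$.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}\label{sec:intro}
Let
\begin{equation}\label{eq:poly}
P(\lambda)=\lambda^dA_d+\cdots+\lambda A_1+A_0
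\end{equation}
be an $n\times n$ matrix polynomial.
The \emph{polynomial eigenvalue problem} asks for the \emph{eigenpairs} $(\lambda,x)$, with $x\neq0$ and $P(\lambda)x=0$.
Allowing a more general matrix function $F(\lambda)$ in place of $P(\lambda)$ gives a \emph{nonlinear eigenvalue problem} \cite{NEP}.
An eigensolver returns an approximate eigenpair $(\mu,y)$, with $\|y\|=1$, and the quantity we can measure is the residual $\|P(\mu)y\|$.
How to make the residual small is still being studied; see \cite{Perez26} and its references.
Our subject is what a small residual says about $y$.

Nakatsukasa and Tisseur \cite{TN}, and P\'erez \cite{Perez} for a larger class of linearizations, answered this with bounds of the form
\begin{equation}\label{eq:sep-bound}
\sin\angle(x,y)\leq \frac{\|g(\mu)\|\,\|P(\mu)y\|}{\mathrm{sep}}.
\end{equation}
Here $g$ comes from a one-sided factorization of a linearization, and sep is the smallest singular value, at $\mu$, of the pencil that remains after the target eigenvalue is deflated.
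The denominator is commonly read as an eigenvalue gap, but it can be much smaller than the gap.
Moreover, it is small as soon as a second eigenvalue is near $\mu$.
In that case one should measure the distance from $y$ to the span of the eigenvectors of the whole cluster.
Subspace results are available for invariant pairs \cite{BK} and for Hermitian quadratic problems \cite{BLMT}.
They involve the inverse of a Sylvester-type operator in the first case, and condition numbers of eigenvector matrices in the second.

For a Hermitian matrix $A$, the theorem of Davis and Kahan \cite{DK} has neither drawback.
If $\X$ is the span of the eigenvectors with eigenvalues in the \emph{window} $(\mu-\delta,\mu+\delta)$, then
\begin{equation}\label{eq:DK}
\sin\angle(y,\X)\leq\frac{\|(\mu I-A)y\|}{\delta}.
\end{equation}
We ask what becomes of \eqref{eq:DK} when $\lambda I-A$ is replaced by a Hermitian function $F(\lambda)$.
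Symmetry alone cannot help, since every $P(\lambda)$ is a block of the Hermitian polynomial $\left[\begin{smallmatrix}0&P(\lambda)\\P(\bar\lambda)^*&0\end{smallmatrix}\right]$.
We therefore make the usual monotonicity assumption of the minimax theory of nonlinear eigenvalue problems \cite{Duffin,Hadeler,VW}, and we make it only on the window:
\begin{equation}\label{eq:H}
mI\preceq F'(\lambda)\preceq MI\quad\mbox{for }|\lambda-\mu|\leq\delta,\qquad 0<m\leq M.
\end{equation}
We keep the meaning of $\X$, and we set
\begin{equation}\label{eq:parameters}
\rho:=\frac{\|F(\mu)y\|}{m\delta},\qquad \kappa:=\frac Mm,\qquad k:=\frac{\kappa-1}{\kappa+1}.
\end{equation}

It is natural to expect that $\sin\angle(y,\X)\leq C(\kappa)\rho$.
This holds when the window contains a single eigenvalue (Remark \ref{rem:isolated}).
It also holds for Schur complements $\lambda I-A-C^*(\lambda I-D)^{-1}C$ with no poles in the window, by applying \eqref{eq:DK} to the underlying Hermitian matrix.
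We show that it is false in general for every $\kappa>1$, and we prove what holds instead.
Define
\begin{equation}\label{eq:exponents}
\alg:=\frac12-\frac1{2\kappa}\qquad\mbox{and}\qquad
\ale:=\frac12-\frac{\sqrt\kappa}{\kappa+1}=\frac{(\sqrt\kappa-1)^2}{2(\kappa+1)}.
\end{equation}
Under \eqref{eq:H}, our main bounds are
\begin{align}
\sin\angle(y,\X)&\leq 27\sqrt\kappa\,\rho^{1-\alpha}&&\mbox{for every }F,\label{eq:intro-holder}\\
\sin\angle(y,\X)&\leq 5\,(d\kappa)^{\alpha}\rho&&\mbox{for polynomials of degree at most }d.\label{eq:intro-poly}
\end{align}
They hold with $\alpha=\alg$ in general, and with $\alpha=\ale$ at the \emph{edge}, by which we mean that $F(\mu)$ is semidefinite.
The edge case covers lower estimates $\mu$ of the smallest eigenvalue in the minimax theory.

At the edge, the exponent $\ale$ is optimal in both bounds, for every $\kappa>1$.
For example, when $\kappa=9$ the worst error is of order $\rho^{4/5}$, and the worst constant for polynomials grows like $d^{1/5}$, up to arbitrarily small changes in these exponents.
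The examples that show this have orthonormal or nearly orthonormal eigenvectors, so a factor involving their condition number does not restore the linear bound.
Without the edge assumption, the optimal $\alpha$ tends to $1/2$ as $\kappa\to\infty$ and equals $k^2/2+\mathcal O(k^3)$ as $\kappa\to1$, which is twice the edge value to leading order.
We do not determine it exactly for fixed $\kappa$.

The closest qualitative results we know belong to operator theory.
Virozub and Matsaev \cite{VM} for analytic functions, and Markus and Matsaev \cite{MM} for sufficiently smooth ones, split off from a monotone self-adjoint function a linear factor $\lambda I-Z$ with $Z$ similar to a self-adjoint operator.
Those arguments use regularity of $F'$, whereas \eqref{eq:intro-holder} uses only \eqref{eq:H}.
Our proofs rest on a quantity that is monotone across the scales between $\rho\delta$ and $\delta$.
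Obtaining an optimal H\"older exponent from an ellipticity ratio in this way is an idea familiar from elliptic equations \cite{PS}.
The failure of Lipschitz estimates for Lipschitz functions of operators \cite{AP} is a related phenomenon.

Section \ref{sec:preliminaries} collects the facts we need on monotone matrix functions, and Section \ref{sec:monotonicity} proves the monotonicity formula.
Sections \ref{sec:nonlinear} and \ref{sec:polynomial} deduce the bounds for matrix functions and for matrix polynomials, including a $\sin\Theta$ theorem for several approximate eigenpairs.
Section \ref{sec:examples} constructs the examples that prove the optimality statements.

Our notation is as follows.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq B$ when $B-A$ is positive semidefinite.
Identities and inequalities involving derivatives are meant to hold almost everywhere.

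\section{Preliminaries}\label{sec:preliminaries}

\subsection{Monotone Hermitian matrix functions}
We first state \eqref{eq:H} in a form that requires no differentiability.

\begin{definition}[monotone function]
A Hermitian matrix function $F$ on a real interval is \emph{$(m,M)$-monotone}, where $0<m\leq M$, if
\[
m(t-s)I\preceq F(t)-F(s)\preceq M(t-s)I\qquad\mbox{whenever }s\leq t.
\]
\end{definition}

Equivalently, $F$ is Lipschitz and $mI\preceq F'\preceq MI$.
By Weyl's inequalities, the ordered eigenvalues $\nu_1(s)\geq\cdots\geq\nu_n(s)$ of the matrix $F(s)$ satisfy
\begin{equation}\label{eq:Weyl}
m(t-s)\leq\nu_i(t)-\nu_i(s)\leq M(t-s)\qquad\mbox{for }s\leq t.
\end{equation}

Given an $(m,M)$-monotone function $F$ on $[\mu-\delta,\mu+\delta]$, we define its \emph{normalization}
\begin{equation}\label{eq:G}
G(s):=\frac{F(\mu+\delta s)}{m\delta}\qquad\mbox{for }|s|\leq1,
\end{equation}
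and we extend it continuously to $\mathbb R$ with $G'(s)=I$ for $|s|>1$.
Then $G$ is $(1,\kappa)$-monotone on $\mathbb R$, the space $\X$ is spanned by the eigenvectors of $G$ with eigenvalues in $(-1,1)$, and $\rho=\|G(0)y\|$.

The next lemma is classical \cite{Duffin,Hadeler}.
We include a proof because its argument is used again below.

\begin{lemma}\label{lemma:basis}
Let $G$ be monotone on $\mathbb R$, and let $\lambda_1<\cdots<\lambda_p$ be its distinct real eigenvalues.
Then $\mathbb C^n=\ker G(\lambda_1)\oplus\cdots\oplus\ker G(\lambda_p)$.
\end{lemma}
\begin{proof}
By \eqref{eq:Weyl}, each $\nu_i$ has exactly one zero, so the dimensions of the kernels add up to $n$.
Suppose that $y_j\in\ker G(\lambda_j)$ and $\sum_jy_j=0$, and put $z(s):=\sum_{\lambda_j>s}y_j$.
The function $z(s)^*G(s)z(s)$ has no jump at $\lambda_j$, because $G(\lambda_j)y_j=0$ and $G(\lambda_j)$ is Hermitian.
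It vanishes for large $|s|$, and its derivative is $z^*G'z$.
Hence $\int z^*G'z=0$, which forces $z\equiv0$ and $y_j=0$ for all $j$.
\end{proof}

\subsection{The acute angle between a vector and a subspace}
For a unit vector $y$ and a subspace $\X$, possibly zero, we have
\[
\sin\angle(y,\X)=\min_{x\in\X}\|y-x\|.
\]
From now on, $y$ is a unit vector unless stated otherwise.

\begin{remark}\label{rem:isolated}{\rm
Suppose that $\rho<1$ and that $G$ has only one eigenvalue $\lambda_0$ in $(-1,1)$.
Some $\nu_i(0)$ has modulus at most $\rho$, so \eqref{eq:Weyl} gives $|\lambda_0|\leq\rho$.
Hence $\|G(\lambda_0)y\|\leq(1+\kappa)\rho$, while the nonzero eigenvalues of the matrix $G(\lambda_0)$ have modulus at least $1-\rho$.
Thus $\sin\angle(y,\X)\leq(1+\kappa)\rho/(1-\rho)$.
The difficulty in what follows comes entirely from clusters.}
\end{remark}

\subsection{Partial sums of the eigenvector expansion}
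Let $G$ be monotone on $\mathbb R$.
By Lemma \ref{lemma:basis}, any vector $y$ can be written as $y=\sum_jy_j$ with $y_j\in\ker G(\lambda_j)$.
For $s\geq0$, we introduce the upper and lower tails
\[
u(s):=\sum_{\lambda_j>s}y_j,\qquad \ell(s):=\sum_{\lambda_j\leq-s}y_j,
\]
their \emph{residual} and their \emph{energy}
\begin{align*}
r(s)&:=-G(s)u(s)-G(-s)\ell(s),\\
q(s)&:=-u(s)^*G(s)u(s)+\ell(s)^*G(-s)\ell(s),
\end{align*}
and the \emph{cross term}
\[
X(s):=\re u(s)^*\bigl(G(s)-G(-s)\bigr)\ell(s).
\]
We abbreviate $B_\pm(s):=G'(\pm s)$.
Although $u$ and $\ell$ are step functions, $r$ and $q$ do not jump.

\begin{lemma}\label{lemma:tails}
The functions $r$ and $q$ are Lipschitz on $[0,\infty)$ and vanish for large $s$.
They satisfy $r(0)=-G(0)y$ and
\begin{equation}\label{eq:rq}
r'=-B_+u+B_-\ell,\qquad q(s)=\int_s^\infty\bigl(u^*B_+u+\ell^*B_-\ell\bigr)\,dt,
\end{equation}
\begin{equation}\label{eq:pairing}
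\re(u-\ell)^*r=q+X.
\end{equation}
\end{lemma}
\begin{proof}
As in Lemma \ref{lemma:basis}, the relations $G(\lambda_j)y_j=0$ show that $r$ and $q$ are continuous.
Between the points $|\lambda_j|$, the vectors $u$ and $\ell$ are constant, and differentiation gives \eqref{eq:rq}.
The value of $r(0)$ follows from $y=u(0)+\ell(0)$.
Expanding $(u-\ell)^*r$ gives \eqref{eq:pairing}.
\end{proof}

When $G$ is the normalization \eqref{eq:G}, the vector $y-u(s)-\ell(s)$ belongs to $\X$ for $0<s<1$.
Therefore
\begin{equation}\label{eq:angle-tails}
\sin^2\angle(y,\X)\leq\|u(s)+\ell(s)\|^2\leq2\bigl(\|u(s)\|^2+\|\ell(s)\|^2\bigr),\qquad0<s<1.
\end{equation}

\section{A monotonicity formula for the residual}\label{sec:monotonicity}
The data of the problem give us $r(0)$, while the error is controlled by $q(s)$ for $s$ of order one.
In this section we connect the two through the functions
\[
W_c(s):=\|r(s)\|^2+c\,s\,q(s),\qquad c>0.
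\]

\subsection{The formula and its first consequence}
We start from an identity that holds for any monotone $G$ on $\mathbb R$.

\begin{lemma}\label{lemma:identity}
Let $\alpha\in\mathbb R$ and $\beta:=1-2\alpha$, and put $z_+:=su(s)$ and $z_-:=-s\ell(s)$.
Then $\Phi:=2\alpha W_c-sW_c'$ satisfies
\begin{equation}\label{eq:Phi}
\Phi=\sum_\pm\Bigl(\alpha\|r\|^2+2\re r^*\bigl(B_\pm-\tfrac{c\beta}2I\bigr)z_\pm+c\,z_\pm^*B_\pm z_\pm\Bigr)+c\beta sX.
\end{equation}
\end{lemma}
\begin{proof}
From \eqref{eq:rq}, we get
\[
\Phi=2\alpha\|r\|^2-c\beta sq+\sum_\pm\bigl(2\re r^*B_\pm z_\pm+c\,z_\pm^*B_\pm z_\pm\bigr).
\]
By \eqref{eq:pairing}, $sq=\re(z_++z_-)^*r-sX$.
Substituting this gives \eqref{eq:Phi}.
\end{proof}

Since $(s^{-2\alpha}W_c)'=-s^{-2\alpha-1}\Phi$, we look for parameters that make $\Phi$ nonnegative.

\begin{lemma}\label{lemma:positive}
The inequality $\Phi(s)\geq0$ holds in each of the following cases.
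\begin{itemize}
\item[\rm(a)] $aI\preceq G'\preceq bI$ on $[-s,s]$ with $a>0$, and $c=2b$, $\beta=a/b$.
\item[\rm(b)] $G$ is $(1,\kappa)$-monotone, $G(0)\preceq0$, and $c=\kappa+1$, $\alpha=\ale$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\|G(s)-G(-s)\|\leq2bs$, so $s|X|\leq b(\|z_+\|^2+\|z_-\|^2)$.
Put $D_\pm:=B_\pm-aI$, so that $0\preceq D_\pm\preceq(b-a)I$.
Since $c\beta=2a$, equation \eqref{eq:Phi} yields
\[
\Phi\geq\sum_\pm\bigl(\alpha\|r\|^2+2\re r^*D_\pm z_\pm+2b\,z_\pm^*D_\pm z_\pm\bigr)
\geq\sum_\pm\Bigl(\alpha\|r\|^2-\frac{r^*D_\pm r}{2b}\Bigr).
\]
The last sum is nonnegative because $\alpha=(b-a)/(2b)$.

(b) The function $G$ has no negative eigenvalues, so $z_-=0$ and $X=0$ for $s>0$.
Also $c\beta/2=\sqrt\kappa$.
Minimizing \eqref{eq:Phi} over $z_+$ gives
\[
\Phi\geq2\ale\|r\|^2-\frac{r^*(B_+-\sqrt\kappa I)^2B_+^{-1}r}{\kappa+1}.
\]
For $1\leq t\leq\kappa$, we have $(t-\sqrt\kappa)^2/t=t+\kappa/t-2\sqrt\kappa\leq(\sqrt\kappa-1)^2$.
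This equals $2\ale(\kappa+1)$, so $\Phi\geq0$.
\end{proof}

The last step is the scalar inequality behind the Kantorovich inequality, which accounts for the form of $\ale$.
We can now bound the error in terms of
\[
W(s):=W_{2\kappa}(s)=\|r(s)\|^2+2\kappa sq(s)
\]
at any single scale $s$.

\begin{theorem}\label{thm:scale}
Let $G$ be the normalization \eqref{eq:G}, and let $0<s\leq1/2$.
Then
\begin{equation}\label{eq:scale}
\sin^2\angle(y,\X)\leq\frac4\kappa\,(2s)^{-2\alpha}\,W(s)
\end{equation}
with $\alpha=\alg$.
If $G(0)\preceq0$, then \eqref{eq:scale} also holds with $\alpha=\ale$.
\end{theorem}
\begin{proof}
Take $c=2\kappa$ in the first case and $c=\kappa+1$ in the second.
By Lemma \ref{lemma:positive}, with $a=1$ and $b=\kappa$ in the first case, $s^{-2\alpha}W_c(s)$ is nonincreasing.
Hence
\[
\tfrac c2\,q(\tfrac12)\leq W_c(\tfrac12)\leq(2s)^{-2\alpha}W_c(s)\leq(2s)^{-2\alpha}W(s).
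\]
By \eqref{eq:rq}, $q(\frac12)\geq\int_{1/2}^1(\|u\|^2+\|\ell\|^2)$.
By \eqref{eq:angle-tails}, this is at least $\frac14\sin^2\angle(y,\X)$, and at least $\frac12\sin^2\angle(y,\X)$ when $\ell=0$.
In both cases, $\frac c2q(\frac12)\geq\frac\kappa4\sin^2\angle(y,\X)$.
\end{proof}

\subsection{Nearly linear problems}
As $\kappa\to1$, the exponent $\alg$ is of order $k$, while $\ale$ is of order $k^2$.
The difference comes from the crude estimate of $X$ in Lemma \ref{lemma:positive}(a).
For small $k$, the two tails are nearly orthogonal on average, and this gives a better exponent:
\begin{equation}\label{eq:aln}
\aln:=\frac{k^2}{2-24k},\qquad0<k\leq\frac1{24}.
\end{equation}

\begin{theorem}\label{thm:scale-small}
Let $G$ be the normalization \eqref{eq:G}, with $0<k\leq1/24$, and let $0<s\leq1/2$.
Then
\[
\sin^2\angle(y,\X)\leq\frac{16}k\,s^{-2\aln}\,W(s).
\]
\end{theorem}
\begin{proof}
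Write $\alpha=\aln\leq1/576$.
We replace $G$ by $2G/(\kappa+1)$, which keeps $u$ and $\ell$ and decreases $\|r\|$ and $q$.
Then $G'=I+kC$ with $\|C\|\leq1$.
Put
\[
U:=\|u\|,\quad L:=\|\ell\|,\quad\overline U(s):=\int_s^\infty U(t)\,\frac{dt}t,\quad\overline L(s):=\int_s^\infty L(t)\,\frac{dt}t.
\]
We first show that, for every $s>0$,
\begin{equation}\label{eq:cross}
|X|\leq5ks\,(U+\overline U)(L+\overline L).
\end{equation}

For $\lambda_i\neq\lambda_j$, we have $y_i^*(G(\lambda_i)-G(\lambda_j))y_j=0$, that is,
\[
y_i^*y_j=-\frac k{\lambda_i-\lambda_j}\int_{\lambda_j}^{\lambda_i}y_i^*C(t)y_j\,dt.
\]
Summing over $\lambda_i>s$ and $\lambda_j\leq-s$ gives $u(s)^*\ell(s)=-k\int_{\mathbb R}T(t)\,dt$, where
\[
T(t):=\sum_{\lambda_i>a}\ \sum_{\lambda_j\leq-b}\frac{y_i^*C(t)y_j}{\lambda_i-\lambda_j},\qquad a:=\max\{t,s\},\quad b:=\max\{-t,s\}.
\]
Into this sum we insert the identity
\[
\frac1{\lambda+\lambda'}=\frac1{a+b}-\int_a^\lambda\!\frac{dv}{(v+b)^2}-\int_b^{\lambda'}\!\frac{dw}{(a+w)^2}+\int_a^\lambda\!\!\int_b^{\lambda'}\!\frac{2\,dw\,dv}{(v+w)^3},
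\]
with $\lambda=\lambda_i$ and $\lambda'=-\lambda_j$.
Exchanging sums and integrals, we obtain
\begin{align*}
|T(t)|\leq{}&\frac{U(a)L(b)}{a+b}+L(b)\int_a^\infty\frac{U(v)\,dv}{(v+b)^2}+U(a)\int_b^\infty\frac{L(w)\,dw}{(a+w)^2}\\
&+2\int_a^\infty\!\!\int_b^\infty\frac{U(v)L(w)}{(v+w)^3}\,dw\,dv.
\end{align*}
We integrate in $t$ and use $(v+w)^2\geq4vw$; all the functions in the resulting bounds are evaluated at $s$.
The range $|t|<s$ contributes at most $UL+\frac12(L\overline U+U\overline L+\overline U\,\overline L)$.
The range $t>s$ contributes at most $2L\overline U+\frac34\overline U\,\overline L$, and the range $t<-s$ at most $2U\overline L+\frac34\overline U\,\overline L$.
Since $|X|\leq2s|u^*\ell|+2ksUL$, we conclude that
\[
|X|\leq2ks\bigl(2UL+\tfrac52(L\overline U+U\overline L)+2\overline U\,\overline L\bigr),
\]
which implies \eqref{eq:cross}.

Now take $c=2/\beta\geq2$ in \eqref{eq:Phi}.
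Using $\alpha\|r\|^2-2k\|r\|\|z_\pm\|\geq-(k^2/\alpha)\|z_\pm\|^2$ and $2-2k-k^2/\alpha=22k$, we get
\[
\Phi(t)\geq22k\,t^2(U^2+L^2)-2t|X|.
\]
Let $|\!|\!|\cdot|\!|\!|$ be the norm of $L^2((s,\infty),t^{1-2\alpha}dt)$, and put $E:=|\!|\!|U|\!|\!|^2+|\!|\!|L|\!|\!|^2$.
Applying Minkowski's inequality to $\overline U(t)=\int_1^\infty U(vt)\,dv/v$ gives Hardy's inequality $|\!|\!|\overline U|\!|\!|\leq|\!|\!|U|\!|\!|/(1-\alpha)$, and likewise for $L$.
Thus \eqref{eq:cross} yields
\[
2\int_s^\infty t^{-2\alpha}|X|\,dt\leq5k\Bigl(1+\frac1{1-\alpha}\Bigr)^2E\leq21kE.
\]
Since $W_c$ vanishes for large arguments,
\[
s^{-2\alpha}W_c(s)=\int_s^\infty t^{-2\alpha-1}\Phi(t)\,dt\geq kE.
\]
Restricting the integral $E$ to $(\frac12,1)$ and using \eqref{eq:angle-tails} gives $E\geq\frac18\sin^2\angle(y,\X)$.
Finally, $W_c$ is at most twice the function $W$ of the original $G$.
\end{proof}

\section{Eigenvector error bounds for nonlinear eigenvalue problems}\label{sec:nonlinear}
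It remains to find a scale at which $W$ is comparable with $\rho^2$.
Without any smoothness of $F'$, such a scale exists at a distance of order $\rho$ from the origin.

\begin{theorem}\label{thm:holder}
Let $F$ be $(m,M)$-monotone on $[\mu-\delta,\mu+\delta]$, let $\X$ be the span of its eigenvectors with eigenvalues in $(\mu-\delta,\mu+\delta)$, and let $y$ be a unit vector.
With the notation in \eqref{eq:parameters}, \eqref{eq:exponents} and \eqref{eq:aln}, the following hold.
\begin{itemize}
\item[\rm(i)] $\sin\angle(y,\X)\leq27\sqrt\kappa\,\rho^{1-\alg}$.
\item[\rm(ii)] If $F(\mu)$ is semidefinite, then $\sin\angle(y,\X)\leq6\,\rho^{1-\ale}$.
\item[\rm(iii)] If $0<k\leq1/24$, then $\sin\angle(y,\X)\leq53\,k^{-1/2}\rho^{1-\aln}$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $0<\rho\leq1/2$, since otherwise the bounds are trivial.
Let $G$ be the normalization of $F$.
From \eqref{eq:rq}, the inequality $B_\pm^2\preceq\kappa B_\pm$, and the Cauchy--Schwarz inequality, we obtain $\|r(s)\|\leq\rho+\sqrt{2\kappa sq(0)}$.
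Hence
\begin{equation}\label{eq:W-inner}
W(s)\leq\bigl(\rho+\sqrt{2\kappa sq(0)}\bigr)^2+2\kappa sq(0).
\end{equation}

For (ii), we may assume $G(0)\preceq0$, after replacing $G(s)$ by $-G(-s)$ if necessary.
Then $\ell(0)\in\ker G(0)$, so $q(0)=-y^*G(0)y\leq\rho$.
At $s=\rho/\kappa$, inequality \eqref{eq:W-inner} gives $W(s)\leq8\rho^2$.
Theorem \ref{thm:scale} then yields $\sin^2\angle(y,\X)\leq32\kappa^{2\ale-1}\rho^{2-2\ale}$, and (ii) follows because $\ale<1/2$.

For (i) and (iii), we need a bound on $q(0)$ that does not involve the possibly large vectors $u(0)$ and $\ell(0)$.
Since $\ell(0)=y-u(0)$, we have
\[
q(0)=y^*G(0)y-2\re u(0)^*G(0)y.
\]
The function $u(t)^*G(t)y$ has no jumps, so
\[
u(0)^*G(0)y=u(t)^*G(t)y-\int_0^tu(v)^*B_+(v)y\,dv.
\]
We average this identity over $0<t<h:=\rho/\kappa$.
On that range $\|G(t)y\|\leq2\rho$, the mean of $\|u(t)\|$ is at most $\sqrt{q(0)/h}$, and the integral has modulus at most $\sqrt{q(0)\kappa h}$.
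Therefore
\[
q(0)\leq\rho+4\sqrt{\kappa\rho\,q(0)}+2\sqrt{\rho\,q(0)}\leq\kappa\rho+6\sqrt{\kappa\rho\,q(0)},
\]
and so $q(0)\leq38\kappa\rho$.
At $s=\rho/\kappa^2$, inequality \eqref{eq:W-inner} gives $W(s)\leq171\rho^2$.
Theorem \ref{thm:scale} yields $\sin^2\angle(y,\X)\leq684\,\kappa^{4\alg-1}\rho^{2-2\alg}$, which implies (i).
Theorem \ref{thm:scale-small} yields $\sin^2\angle(y,\X)\leq2736\,k^{-1}\kappa^{4\aln}\rho^{2-2\aln}$, which implies (iii) because $\kappa\leq25/23$.
\end{proof}

\section{Eigenvector error bounds for polynomial eigenvalue problems}\label{sec:polynomial}
The derivative of a polynomial of degree $d$ is nearly constant on scales well below $1/d$.
On those scales the monotonicity formula loses only a bounded factor, and the resulting bound is linear in the residual.

\begin{theorem}\label{thm:poly}
Under the assumptions of Theorem \ref{thm:holder}, suppose that $F=P$ is a Hermitian matrix polynomial of degree at most $d$.
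Then the following hold.
\begin{itemize}
\item[\rm(i)] $\sin\angle(y,\X)\leq5\,(d\kappa)^{\alg}\rho\leq5\sqrt{d\kappa}\,\rho$.
\item[\rm(ii)] If $P(\mu)$ is semidefinite, then $\sin\angle(y,\X)\leq5\,(d\kappa)^{\ale}\rho$.
\item[\rm(iii)] If $0<k\leq1/24$, then $\sin\angle(y,\X)\leq9\,k^{-1/2}d^{\aln}\rho$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $G$ be the normalization of $P$, and put $\eta:=d\kappa$ and $s_0:=1/(2\eta)$.
Bernstein's inequality \cite[Chapter 4]{DL} states that a polynomial $p$ of degree less than $d$ satisfies $|p'(s)|\leq d\,(1-s^2)^{-1/2}\max_{[-1,1]}|p|$ for $|s|<1$.
We apply it to $x^*G'(s)x-(\kappa+1)/2$ for unit vectors $x$, and obtain $\|G''(s)\|\leq\eta$ for $|s|\leq1/2$.

Let $H:=G'(0)^{1/2}$, so that $I\preceq H^2\preceq\kappa I$, and let $\widehat G:=H^{-1}GH^{-1}$.
For the function $\widehat G$ and the vector $Hy$, the tails are $Hu$ and $H\ell$, the residual is $\widehat r=H^{-1}r$, and the energy is again $q$.
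For $0<s\leq s_0$, we have
\[
a(s)I\preceq\widehat G'\preceq b(s)I\ \mbox{ on }[-s,s],\qquad a(s):=1-\eta s,\quad b(s):=1+\eta s.
\]
Consider $\wideh{W}(s):=\|\widehat r(s)\|^2+2b(s)\,s\,q(s)$.
Lemma \ref{lemma:positive}(a) bounds the derivative taken with $b$ frozen, and differentiating $b$ adds $2\eta sq$.
Thus
\[
\widehat W'\leq\frac{1-a/b}s\,\widehat W+2\eta sq\leq3\eta\,\widehat W.
\]
It follows that $\widehat W(s_0)\leq e^{3/2}\|\widehat r(0)\|^2\leq\frac92\rho^2$, and hence
\[
W(s_0)\leq\kappa\,\widehat W(s_0)\leq\tfrac92\,\kappa\rho^2.
\]
Theorem \ref{thm:scale} at $s=s_0$ gives $\sin^2\angle(y,\X)\leq18\,(d\kappa)^{2\alpha}\rho^2$.
This proves (i), and it proves (ii) after the reflection $G(s)\mapsto-G(-s)$ if needed.
Theorem \ref{thm:scale-small} gives the bound $72\,k^{-1}\kappa(2d\kappa)^{2\aln}\rho^2$ for the same quantity, which proves (iii).
\end{proof}

Because Theorem \ref{thm:poly} is linear in the residual, it extends to several approximate eigenpairs.
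For a matrix $Y$ of full column rank, we write $\|\sin\Theta(Y,\X)\|_F:=\|(I-\Pi)Q\|_F$.
Here $\Pi$ is the orthogonal projector onto $\X$, and the columns of $Q$ are an orthonormal basis for the range of $Y$.

\begin{corollary}[$\sin\Theta$ theorem]\label{cor:subspace}
Let $P$ be a Hermitian matrix polynomial of degree at most $d$ that is $(m,M)$-monotone on an interval $\mathcal J$.
Let $\X$ be the span of the eigenvectors associated with a set $\Sigma\subset\mathcal J$ of eigenvalues.
Let $(\mu_j,y_j)$, $j=1,\hdots,p$, be pairs such that each interval $[\mu_j-\delta,\mu_j+\delta]$ lies in $\mathcal J$ and has in its interior no eigenvalue outside $\Sigma$.
If $Y=[y_1\ \cdots\ y_p]$ has full column rank and $R=[P(\mu_1)y_1\ \cdots\ P(\mu_p)y_p]$, then
\[
\|\sin\Theta(Y,\X)\|_F\leq5\,(d\kappa)^{\alg}\,\frac{\|R\|_F}{m\,\delta\,\sigma_{\min}(Y)}.
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:poly}(i) gives $\|(I-\Pi)y_j\|\leq5(d\kappa)^{\alg}\|P(\mu_j)y_j\|/(m\delta)$ for each $j$.
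We sum the squares and use $\|(I-\Pi)Q\|_F\leq\|(I-\Pi)Y\|_F/\sigma_{\min}(Y)$.
\end{proof}

In contrast with \eqref{eq:sep-bound}, the denominator contains an actual distance on the real line, and the eigenvalues in $\Sigma$ may be arbitrarily close to one another.

\begin{remark}{\rm
Locally, assumption \eqref{eq:H} amounts to asking that the eigenvalues be of positive type.
Suppose that $P$ is Hermitian, $\lambda_0$ is real, and $P'(\lambda_0)$ is positive definite on $\ker P(\lambda_0)$.
Then $P'(\lambda_0)+tP(\lambda_0)^2$ is positive definite for large $t$.
This matrix is the derivative at $\lambda_0$ of the Hermitian polynomial $(I+t(\lambda-\lambda_0)P(\lambda))P(\lambda)$, which has degree at most $2d+1$.
Near $\lambda_0$, this polynomial is monotone and has the same eigenpairs as $P$, so our bounds apply to it on a sufficiently small interval.}
\end{remark}

\section{Extremal examples}\label{sec:examples}
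We now show that the loss in Theorems \ref{thm:holder} and \ref{thm:poly} does occur.
In our examples, the eigenvalues approach $\mu$ geometrically.
Each new eigenvector component of $y$ cancels a fixed fraction of the residual left by the previous ones, while the component of $y$ outside $\X$ stays the same.

\subsection{A recursion with decaying residual}
Let $e_{-1},e_0,e_1,\hdots$ be real orthonormal vectors, and let $\mathcal E_j$ be the span of $e_{-1},\hdots,e_j$.
In the next lemma, $v_j$ and $T_j$ play the roles of the tail $u$ and the residual $r$.

\begin{lemma}\label{lemma:recursion}
Let $0<\theta<\pi/2$ and $0<\gamma'<\sin^2(\theta/2)$.
There exist numbers $0<\tau<\sigma<\tau^{\gamma'}$ and $s_{-1}>1$, coefficients $\xi_i>0$, and unit vectors $w_j\in\mathcal E_j$ with the following property.
Put $s_j:=\tau^j$ and $v_j:=\sum_{i=-1}^j\xi_ie_i$ for $j\geq0$, and define
\begin{equation}\label{eq:recursion}
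T_0:=(s_{-1}-1)\xi_{-1}e_{-1},\quad T_{j+1}:=T_j+(s_j-s_{j+1})\bigl(v_j-\tan\theta\,\|v_j\|w_j\bigr).
\end{equation}
Then $w_j\perp v_j$, $\|v_j\|=(\sigma/\tau)^j\|v_0\|$ and $\|T_j\|=\sigma^j$ for all $j\geq0$.
\end{lemma}
\begin{proof}
Put $g:=\sin(\theta/2)$.
For $0<h<g$, define
\[
\sigma^2:=1-2hg+h^2,\qquad\tau:=\frac{\sigma^2g}{g+h\cos\theta},
\]
so that $0<\tau<\sigma<1$.
As $h\to0$, the ratio $\log\sigma/\log\tau$ tends to $g^2/(2g^2+\cos\theta)=g^2$.
We fix $h$ so small that $\sigma<\tau^{\gamma'}$.

Choose $\xi_{-1}$ and $\xi_0$ so that $\|v_0\|=h\cos\theta/(1-\tau)$ and $\xi_{-1}=g\|v_0\|$.
Choose the remaining $\xi_j$ so that $\|v_j\|=(\sigma/\tau)^j\|v_0\|$, and let $s_{-1}:=1+1/\xi_{-1}$.
We prove by induction that
\[
T_j\in\mathcal E_j,\qquad\|T_j\|=\sigma^j,\qquad v_j^TT_j=g\,\sigma^j\|v_j\|.
\]
This holds for $T_0=e_{-1}$.
If it holds for $j$, put $\widehat v_j:=v_j/\|v_j\|$, and define the unit vector $w_j\perp v_j$ by
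\[
T_j=\sigma^j\bigl(g\,\widehat v_j+\cos(\theta/2)\,w_j\bigr).
\]
Since $(s_j-s_{j+1})\|v_j\|=h\sigma^j\cos\theta$, we get
\[
T_{j+1}=\sigma^j\bigl((g+h\cos\theta)\,\widehat v_j+(\cos(\theta/2)-h\sin\theta)\,w_j\bigr)\in\mathcal E_j.
\]
Its squared norm is $\sigma^{2j}(1-2hg+h^2)=\sigma^{2j+2}$.
Finally,
\[
v_{j+1}^TT_{j+1}=v_j^TT_{j+1}=\sigma^j\|v_j\|\,\sigma^2g/\tau=g\,\sigma^{j+1}\|v_{j+1}\|,
\]
which completes the induction.
\end{proof}

\subsection{Lower bounds for the error}
We realize the recursion \eqref{eq:recursion} in two ways, first with eigenvalues on one side of $\mu$ and then with eigenvalues on both sides.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, and let $\gamma>0$ satisfy
\[
\mbox{\rm(I)}\quad\gamma<\ale\qquad\mbox{or}\qquad\mbox{\rm(II)}\quad\gamma<\frac12-\frac1{2\sqrt{1+2k^2}}.
\]
Then there are $\delta>0$ and $m>0$ for which the following hold, with $\mu=0$ and $M=\kappa m$.
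\begin{itemize}
\item[\rm(a)] There is a sequence of real symmetric, $(m,M)$-monotone, $C^\infty$ functions on $\mathbb R$ with orthonormal eigenvectors, and a sequence of unit vectors $y$, such that $\rho\to0$ and $\sin\angle(y,\X)/\rho^{1-\gamma}\to\infty$.
\item[\rm(b)] For every sufficiently large $d$, there are a real symmetric polynomial of degree at most $d$ and size $\mathcal O(\log d)$, which is $(m,M)$-monotone on $[-\delta,\delta]$, and a unit vector $y$, such that $\sin\angle(y,\X)\geq d^\gamma\rho>0$.
Its unit eigenvectors with eigenvalues in the window form a matrix with condition number at most $2$.
\end{itemize}
In case {\rm(I)}, all these functions are negative definite at $\mu$.
\end{theorem}
\begin{proof}
Choose $\theta$ and $\gamma'$ with $\gamma<\gamma'<\sin^2(\theta/2)$, where $\sin\theta<k$ in case (I) and $\tan\theta<\sqrt2\,k$ in case (II).
This is possible by the assumption on $\gamma$.
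We apply Lemma \ref{lemma:recursion} and fix a large integer $N$.
All implied constants below are independent of $N$.

\emph{Step 1: the derivative.}
Let $\chi\geq0$ be a $C^\infty$ function supported in $(0,1)$, with $\int\chi=1$.
For $0\leq j<N$, put $\chi_j(s):=\chi((s-s_{j+1})/(s_j-s_{j+1}))$.

In case (I), the space is $\mathcal E_N$, and the intended eigenpairs are $(s_i,e_i)$, $-1\leq i\leq N$.
We set
\begin{align*}
D_j&:=-\tan\theta\,(\widehat v_jw_j^T+w_j\widehat v_j^T)+2\tan^2\theta\,w_jw_j^T,\\
B(s)&:=I+\sum_j\chi_j(s)D_j.
\end{align*}
The eigenvalues of $I+D_j$ other than $1$ are $1/(1\pm\sin\theta)$, and
\begin{equation}\label{eq:drift1}
(I+D_j)v_j=v_j-\tan\theta\,\|v_j\|w_j.
\end{equation}

In case (II), the space is $\mathcal E_N\oplus\mathcal E_N$, and the intended eigenpairs are $(s_i,(e_i,0))$ and $(-s_i,(0,e_i))$.
Let $C_j$ be the symmetric matrix that interchanges $(\widehat v_j,0)$ with $-(w_j,w_j)/\sqrt2$, interchanges $(0,\widehat v_j)$ with $(w_j,-w_j)/\sqrt2$, and vanishes on the orthogonal complement of these four orthonormal vectors.
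With $S:=\mathrm{diag}(I,-I)$, we set
\[
D_j:=\frac{\tan\theta}{\sqrt2}\,C_j,\qquad B(s):=I+\sum_j\bigl(\chi_j(s)D_j+\chi_j(-s)SD_jS\bigr).
\]
The eigenvalues of $I+D_j$ other than $1$ are $1\pm\tan\theta/\sqrt2$, and
\begin{equation}\label{eq:drift2}
(I+D_j)(v_j,0)+(I+SD_jS)(0,v_j)=(v_j,v_j)-\tan\theta\,\|v_j\|(w_j,w_j).
\end{equation}

In both cases, the ratio of the extreme eigenvalues of $I+D_j$ is less than $\kappa$.
We choose $\max\chi$ close enough to $1$.
Then the spectra of all the $B(s)$ lie in a fixed interval $[m_0,M_0]$, and there is an $m>0$ with $m<m_0$ and $M_0<M=\kappa m$.

\emph{Step 2: the function.}
For each intended eigenpair $(\lambda,x)$, define
\[
F(s)x:=\int_\lambda^sB(t)x\,dt.
\]
The vectors $x$ form an orthonormal basis, so this defines a matrix function with $F'=B$ and $F(\lambda)x=0$.
It is symmetric provided that
\[
\int_\lambda^{\lambda'}x^TB(t)x'\,dt=0
\]
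for any two distinct pairs $(\lambda,x)$ and $(\lambda',x')$.
By construction, $B(t)x=x$ when $|t|\geq|\lambda|$.
So the integrand vanishes for $|t|\geq\min\{|\lambda|,|\lambda'|\}$.
If $\lambda$ and $\lambda'$ have the same sign, this covers the whole range of integration.
Otherwise, the remaining range is symmetric about $0$, and the integrand is odd because $B(-t)=SB(t)S$.
Thus $F$ is symmetric and $(m_0,M_0)$-monotone.
By Lemma \ref{lemma:basis}, it has no further real eigenvalues.

\emph{Step 3: proof of} (a).
Let $\delta:=(1+\tau)/2$, which lies strictly between $s_1$ and $s_0$.
Let $\widetilde y:=v_N$ in case (I) and $\widetilde y:=(v_N,-v_N)$ in case (II), and put $y:=\widetilde y/\|\widetilde y\|$.
By Lemma \ref{lemma:tails}, applied to $F$ and $\widetilde y$,
\[
-F(0)\widetilde y=\int_0^\infty\bigl(B(s)u(s)-B(-s)\ell(s)\bigr)\,ds.
\]
The function $\chi_j$ has mean $1$ on $(s_{j+1},s_j)$.
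Hence \eqref{eq:recursion}, \eqref{eq:drift1} and \eqref{eq:drift2} show that this integral is $T_N+s_Nv_N$ in case (I), and two copies of that vector in case (II).
Its norm is $\mathcal O(\sigma^N)$, and it is nonzero because $F(0)$ is nonsingular.
Consequently,
\begin{equation}\label{eq:example}
\sin\angle(y,\X)=\frac{\|v_0\|}{\|v_N\|}=\Bigl(\frac\tau\sigma\Bigr)^N,\qquad0<\rho=\mathcal O(\tau^N).
\end{equation}
Since $\sigma<\tau^{\gamma'}$ and $\gamma<\gamma'$, part (a) follows as $N\to\infty$.
In case (I), all the eigenvalues are positive, so $F(0)$ is negative definite by \eqref{eq:Weyl}.

\emph{Step 4: proof of} (b).
Choose $\zeta>0$ with $\gamma(1+\zeta)<\gamma'$, and an integer $p\geq4/\zeta$.
Given a large $d$, let $N$ be the largest integer with $\tau^{-N(1+\zeta)}\leq d$.
Jackson's theorem \cite[Chapter 7]{DL} states that, for $d>p$, a function $f\in C^p[-1,1]$ is within $c_pd^{-p}\max|f^{(p)}|$ of a polynomial of degree less than $d$, uniformly on $[-1,1]$.
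We have $\max|\chi_j^{(p)}|=\mathcal O(\tau^{-Np})$, so each $\chi_j$ can be approximated with error $\mathcal O(\tau^{4N})$.
Making these replacements in $B$ gives a symmetric polynomial $\widetilde B$ with
\[
\|\widetilde B(s)-B(s)\|\leq\epsilon:=\tau^{3N}\qquad\mbox{on }[-1,1],
\]
once $N$ is large.
Put $P(s):=F(0)+\int_0^s\widetilde B(t)\,dt$.
Then $P$ has degree at most $d$ and $P(0)=F(0)$, so $\rho$ is unchanged.
On $[-1,1]$, we have $\|P-F\|\leq\epsilon$, and $P$ is $(m,M)$-monotone for large $N$.

The eigenvalues of $F$ are simple, they are at least $(1-\tau)\tau^N$ apart for large $N$, and they stay at a fixed distance from $\pm\delta$.
The ordered eigenvalues of the matrices $P(s)$ and $F(s)$ differ by at most $\epsilon$.
By \eqref{eq:Weyl}, the eigenpairs $(\widetilde\lambda,\widetilde x)$ of $P$ in the window therefore correspond one to one to the eigenpairs $(\lambda,x)$ of $F$ in the window, with $|\widetilde\lambda-\lambda|\leq\epsilon/m$.
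For unit $\widetilde x$, this gives $\|F(\lambda)\widetilde x\|\leq(1+\kappa)\epsilon$.
The nonzero eigenvalues of the matrix $F(\lambda)$ have modulus at least $m(1-\tau)\tau^N$, again by \eqref{eq:Weyl}.
Hence $\|\widetilde x-x\|=\mathcal O(\tau^{2N})$ for a suitable choice of sign.

The two eigenvector matrices thus differ by $\mathcal O(\sqrt N\tau^{2N})$ in norm.
This proves the claim about the condition number.
It also shows that $\sin\angle(y,\X)$ changes by $\mathcal O(\sqrt N\tau^{2N})$ when $F$ is replaced by $P$, which is negligible in \eqref{eq:example}.
So, for $P$ and for constants $c_1,c_2>0$,
\[
\frac{\sin\angle(y,\X)}\rho\geq c_1\sigma^{-N}\geq c_1\tau^{-N\gamma'}\geq c_2\,d^{\gamma'/(1+\zeta)}.
\]
The right-hand side exceeds $d^\gamma$ for large $d$.
\end{proof}

By \eqref{eq:example}, the ratio $\sin\angle(y,\X)/\rho$ grows exponentially with the size of these examples.
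So, for general monotone functions, a factor polynomial in $n$ does not restore the linear bound either.
We finish by combining the upper and lower bounds.

\begin{corollary}[optimal exponents]\label{cor:optimal}
Fix $\kappa>1$.
Let $\alpha^*$ denote either of the following two numbers, where $C$ may depend only on $\kappa$ and $\alpha$:
\begin{itemize}
\item the infimum of the $\alpha\geq0$ for which $\sin\angle(y,\X)\leq C\rho^{1-\alpha}$ always holds under the assumptions of Theorem \ref{thm:holder};
\item the infimum of the $\alpha\geq0$ for which $\sin\angle(y,\X)\leq Cd^\alpha\rho$ always holds under the assumptions of Theorem \ref{thm:poly}.
\end{itemize}
Then
\[
0<\ale\leq\alpha^*\leq\alg<\frac12,\qquad\lim_{\kappa\to\infty}\alpha^*=\frac12,\qquad\alpha^*=\frac{k^2}2+\mathcal O(k^3)\ \mbox{ as }\kappa\to1.
\]
If the function is also required to be semidefinite at $\mu$, then both infima are attained, and both equal
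\[
\ale=\frac12-\frac{\sqrt{mM}}{m+M}.
\]
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{thm:holder} and \ref{thm:poly}, and the lower bounds are Theorem \ref{thm:lower}.
Both $\ale$ and $\alg$ tend to $1/2$ as $\kappa\to\infty$.
As $k\to0$, we have $\aln=k^2/2+\mathcal O(k^3)$, and the threshold in case (II) is $k^2/2+\mathcal O(k^4)$.
\end{proof}

\end{document}
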